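\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\xs}{\hat{\xi}^{(S)}_{\alpha}}

\begin{document}

\title{A Spliced Quantile Estimator for Parallel Simulations\\ of Arbitrarily Short Run-Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel replications reduce the variance of a steady-state quantile estimator, but each of them normally has to outlast the warm-up. This paper removes that requirement for stochastically monotone systems. We simulate $R$ independent replications of any length $L\ge1$ from an initial law that dominates the stationary law up to a factor $D$, join them by a greedy rule, and pool the ones it selects. The resulting empirical counts agree with those of exactly stationary runs of total length nearly $RL/D$, up to an expected error $O((\tau+L)\log^5R)$, where $\tau$ is the relaxation time. Up to this remainder, the estimator attains the minimax rate $\sqrt{D\tau/(RL)}$ for every $L\le\tau$, including $L=1$. No continuity of the dynamics is needed. Without monotonicity, no number of processors makes up for a run-length much shorter than $\tau$.
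\end{abstract}

\section{Introduction}

A deadline limits the run-length $L$ of a simulation, while parallel hardware can make the number of replications $R$ very large. How to turn processors into accuracy under such a limit is one of the questions raised by Nelson \cite{nelson}. Zhang, Wang and Xie \cite{zwx} study it for steady-state quantiles. They show that the sample quantile of all $N=RL$ outputs is asymptotically normal at rate $N^{-1/2}$, provided that $R=o(L)$ and every replication is already stationary. They identify the run-length as the bottleneck, because a dependent path cannot readily be produced in separate pieces, and they leave open how the cost of warm-up should be weighed against the number of replications.

The usual treatments of warm-up keep this bottleneck. Deleting the initial transient requires each replication to be longer than the transient \cite{gh}. Unbiased and regenerative estimators require each processor to wait for a coupling or a regeneration \cite{gr,joa,brown}. Time-parallel simulation relies on paths that coalesce within a segment \cite{ao}, or on a closed form for the composed dynamics, as for the Lindley recursion \cite{glm}.

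In this paper, we show that the bottleneck disappears when the system is \emph{monotone}, that is, when a higher output now makes later outputs stochastically higher. The class contains both examples of \cite{zwx}, as well as increasing nonlinear autoregressions, many storage and inventory models, and their Markov-modulated versions. The simulator is treated as a black box and the processors do not communicate while they run. Afterwards, the end of one replication is joined to the nearest unused replication that starts at or above it. We call the sample quantile of the selected replications the \emph{spliced quantile estimator}. The contributions are the following.
\begin{itemize}
\item We prove that this greedy rule, which does not know the dynamics, is exactly optimal among all non-anticipating rules that splice upward, including those that know the dynamics and the stationary law (Theorem~\ref{thm:greedy}).
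\item We couple the spliced outputs with exactly stationary runs. For $L\le\tau$, the total discrepancy is that of a \emph{single} warm-up, up to logarithms (Theorem~\ref{thm:couple}). A finite-sample error bound, a Bahadur representation and asymptotic normality follow (Theorem~\ref{thm:quantile}).
\item We prove that the resulting rate is minimax, and that the result fails for general uniformly ergodic chains (Theorem~\ref{thm:lower}).
\end{itemize}

\section{A spliced quantile estimator for parallel simulation}

The state of the simulation is $s=(\rho,x)$, where $x\in\mathbb R$ is the output and $\rho\in\{1,\dots,W\}$ is a regime, such as the phase of an arrival process. The main case is $W=1$. Write $(\rho,x)\preceq(\rho',x')$ if $\rho=\rho'$ and $x\le x'$. Replication $j=1,\dots,R$ is the Markov chain
\[
S_{j0}\sim\nu,\qquad S_{ji}=\Psi(S_{j,i-1},\omega_{ji}),\quad i=1,\dots,L,
\]
where the random numbers $\omega_{ji}$ are i.i.d.\ and all the $S_{j0}$ and $\omega_{ji}$ are independent. The output component of $S_{ji}$ is $X_{ji}$. Let $\pi$ be the stationary law, $F$ the CDF of the output under $\pi$, and $\xi_\alpha=\inf\{y:F(y)\ge\alpha\}$ for $0<\alpha<1$. If $W>1$, the stationary probabilities of the regimes are taken to be known. Throughout, $R\ge3$ and $C$ denotes absolute constants.

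The estimator uses the numbers $D$ and $\tau$ in the assumptions below, and a slack $\eta\in(0,1/4]$. Set
\begin{equation}\label{eq:par}
n=\lceil\tau/L\rceil,\quad k=\lceil2\log_2R\rceil,\quad K=\lceil k/\eta\rceil,\quad R_0=\lfloor R/K\rfloor,\quad m=\Big\lfloor\frac{(1-\eta)R_0}{Dn}\Big\rfloor .
\end{equation}
Divide the first $KR_0$ replications, by index, into $K$ groups of size $R_0$. Give each replication an independent coin $B_j\sim\mathrm{Bernoulli}(1/n)$. Then build $m$ \emph{runs}, one after another, by the following \emph{greedy rule}.
\begin{enumerate}
\item Start in group $a=1$ at $s=(\rho,-\infty)$, with $\rho$ drawn from the stationary regime probabilities.
\item Among the unused replications $j$ of group $a$ with $s\preceq S_{j0}$, take the one with the smallest $X_{j0}$, breaking ties by index. If there is none, \emph{drop} the run: it ends, and what it has used stays used.
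\item Mark $j$ as used, set $s=S_{jL}$, and increase $a$ by $B_j$. If $a>K$ the run is finished. Otherwise return to Step 2.
\end{enumerate}
This needs only the first and last state of each replication and takes $O(R\log R)$ operations. Let $\mathcal J$ be the set of used replications in groups $k+1,\dots,K$. The spliced quantile estimator is
\begin{equation}\label{eq:est}
\xs=\inf\{y:G(y)\ge\alpha G(\infty)\},\qquad G(y)=\sum_{j\in\mathcal J}\sum_{i=1}^L\I(X_{ji}\le y).
\end{equation}
It is the pooled estimator of \cite{zwx} applied to $\mathcal J$, and it equals $-\infty$ if $\mathcal J$ is empty.

Building paths from nearest unused transitions is due to Fonteneau et al.\ \cite{fonteneau}. They assume Lipschitz dynamics and bound the bias through the distance to the $q$-th nearest neighbor, where $q$ is the total number of transitions used. Such a bound is uninformative when, as here, a fixed fraction of the data is used. Trajectory splicing in molecular dynamics \cite{perez} joins segments that have equilibrated within the same metastable set. {\L}\k{a}cki et al.\ \cite{lacki} join walks at identical vertices of a graph, with continuations prepared according to a stationary law that is known or is learned over several rounds. Wen et al.\ \cite{wen} consider our data with $L=1$ under Assumption~\ref{as:over}, and obtain a consistent estimator by learning $d\pi/d\nu$. To our knowledge, no earlier result gives a sample size linear in $\tau$ for runs shorter than $\tau$ under an order assumption alone. We use Assumptions \ref{as:mono}--\ref{as:dens}.

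\begin{assumption}\label{as:mono}
If $s\preceq s'$, then $\Psi(s,\omega)\preceq\Psi(s',\omega)$ for every $\omega$.
\end{assumption}

\begin{assumption}\label{as:over}
$\pi\le D\nu$ as measures.
\end{assumption}

\begin{assumption}\label{as:relax}
$\tau\ge1$, and for $\mu\in\{\nu,\pi\}$, all $y$ and all $t\ge0$,
\[
\int\big|\Prb(X_t\le y\mid S_0=s)-F(y)\big|\,\mu(ds)\le e^{1-t/\tau}.
\]
\end{assumption}

\begin{assumption}\label{as:dens}
$F$ has a positive derivative $f(\xi_\alpha)$ at $\xi_\alpha$, and
$v^2:=\sum_{t\in\mathbb Z}\mathrm{Cov}_\pi[\I(X_0\le\xi_\alpha),\I(X_{|t|}\le\xi_\alpha)]>0$.
\end{assumption}

For $W=1$, Assumption~\ref{as:mono} is stochastic monotonicity \cite{daley}. Only the law of the paths matters, so the simulator need not be coded in this form. Assumption~\ref{as:over} asks for overdispersed initial states. For example, if $\pi$ is exponential with unknown rate $\theta\in[\theta_0,\theta_1]$, then the density proportional to $\max_\theta\theta e^{-\theta x}$ gives $D=1+e^{-1}\log(\theta_1/\theta_0)$. Knowing the scale within a factor of 100 thus gives $D<3$. Assumption~\ref{as:relax} holds for some $\tau$ whenever the chain is geometrically ergodic with a $\nu$-integrable drift function. Assumption~\ref{as:dens} is used only for the limit theorem.

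\section{The representation of the spliced quantile estimator}

Every junction moves a run upward, and these moves accumulate. Their sizes are hard to follow directly, since a run exhausts the regions it visits and is then pushed out of them. We avoid this calculation. Theorem~\ref{thm:greedy} lets us replace the greedy rule by a rule that knows $\pi$, Theorem~\ref{thm:couple} turns the comparison into a coupling, and Theorem~\ref{thm:quantile} treats the quantile.

An \emph{admissible rule} starts $m$ runs as in Step 1 and advances them, in any order, until each is finished or dropped. It may drop a run at any time. It may give a run at state $s$ in group $a$ \emph{any} unused replication $j$ of that group with $s\preceq S_{j0}$, after which Step 3 applies. Its choices may depend on the model, on all the initial states, on auxiliary randomness, and on the paths and coins of the replications already used.

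\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{as:mono}, let $w$ be a $[0,1]$-valued function of the state that is nonincreasing for $\preceq$, and let $1\le b\le K$. Among all admissible rules, the greedy rule maximizes
\begin{equation}\label{eq:obj}
\E\sum_{j\text{ used in group }b}w(S_{j0}).
\end{equation}
\end{theorem}

\begin{proof}
Condition on the initial states and on the starting regimes of the runs. Pay the reward $w(S_{j0})$ when a run leaves group $b$ through replication $j$. Since $B_j$ is independent of the decision to use $j$, \eqref{eq:obj} is $n$ times the expected total reward. Later groups can be ignored.

We describe the problem as a game with tokens. The vertices are the replications in groups $1,\dots,b$, a terminal $\dagger$ with reward $0$, and a terminal $j^*$ with reward $w(S_{j0})$ for each $j$ in group $b$. A \emph{column} consists of the replications with a given group and initial regime, sorted by $X_{j0}$ and then by index. Let $j^+$ be the successor of $j$ in its column, with $j^+=\dagger$ for the last one. Let $\langle a,s\rangle$ be the first replication $j$ of group $a$ with $s\preceq S_{j0}$, or $\dagger$ if there is none. For $j$ in group $a$, define
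\[
\zeta_j=\begin{cases}j^*&\text{if $a=b$ and $B_j=1$,}\\ \langle a+B_j,S_{jL}\rangle&\text{otherwise.}\end{cases}
\]
The $\zeta_j$ are independent. A token at an unused replication $j$ moves to $\zeta_j$ and makes $j$ used. A token at a used replication $j$ moves to $j^+$. Tokens stop at terminals and collect their rewards. If a run at state $s$ in group $a$ is represented by a token at $\langle a,s\rangle$, this game is exactly the greedy rule.

Let $V(\mathcal U;j_1,\dots,j_m)$ be the expected total reward when the tokens start at $j_1,\dots,j_m$ and the set $\mathcal U$ is already used. By Lemma~\ref{lem:abelian}, the tokens can be moved in any order, so $V$ is symmetric in them. Moving a given token first shows that
\begin{equation}\label{eq:first}
V(\mathcal U;j,j_2,\dots,j_m)=\E\,V(\mathcal U\cup\{j\};\zeta_j,j_2,\dots,j_m)\quad\text{for a replication }j\notin\mathcal U.
\end{equation}
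Now move that token last. Given the moves of the others, the $\zeta_i$ that remain unused are still independent with their original laws. Lemma~\ref{lem:single} then gives
\begin{equation}\label{eq:last}
V(\mathcal U;j,j_2,\dots,j_m)\ge V(\mathcal U;j^+,j_2,\dots,j_m)\quad\text{for every replication }j.
\end{equation}

A move of an admissible rule slides a token forward along its column, either to $\dagger$, or to an unused $j$ from which it goes to $\zeta_j$. By \eqref{eq:first} and \eqref{eq:last}, $V$ evaluated at the current configuration is a supermartingale. After a bounded number of moves it equals the total reward of the rule. Its initial value is the expected reward of the greedy rule.
\end{proof}

\begin{theorem}\label{thm:couple}
Under Assumptions \ref{as:mono}--\ref{as:relax}, let
\[
T=m(K-k)nL,\qquad\Lambda=C\eta^{-4}W(\tau+L)\log^5R,
\]
with $C$ a sufficiently large absolute constant. Then $(1-2\eta)N/D-\Lambda\le T\le N/D$. Moreover, the replications can be coupled with $m$ independent stationary runs such that the number $G^*(y)$ of their outputs not exceeding $y$ satisfies
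\begin{equation}\label{eq:couple}
\sup_{y\in\mathbb R\cup\{\infty\}}\E\,|G(y)-G^*(y)|\le\Lambda .
\end{equation}
The lengths of the stationary runs are i.i.d.\ and independent of their paths. Each is $L$ times a sum of $K-k$ independent geometric variables with mean $n$, so that $\E G^*(\infty)=T$.
\end{theorem}

\begin{proof}
By \eqref{eq:par}, $nL\le\tau+L$, $K\le C\eta^{-1}\log R$, $T\le N/D$, and
\[
T\ge(K-k)L\Big[\frac{(1-\eta)(R/K-1)}{D}-n\Big]\ge(1-\eta)^2\frac ND-K(\tau+2L).
\]
This proves the first claim. For \eqref{eq:couple} we may assume $m\ge1$.

Each greedy run reads a sequence of blocks $(\omega_{j1},\dots,\omega_{jL},B_j)$. Continue the sequence with fresh blocks once the run ends. A replication is chosen before its block is inspected, so all these blocks are i.i.d.\ and independent of the initial states and starting regimes. The coins assign a group to every block, whether or not the run has been dropped.

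For a run with starting regime $\rho$, draw $S^*_0$ from $\pi$ conditioned on that regime, so that $S^*_0\sim\pi$. Let $S^-_0$ be the lowest state of regime $\rho$ among $S^*_0,S_{10},\dots,S_{R0}$. Drive two chains $S^*$ and $S^-$ from these states with the random numbers of the run. Let $G^*(y)$ and $G^-(y)$ count their outputs not exceeding $y$ in the blocks of groups $k+1,\dots,K$, summed over the $m$ runs. Then $G^*$ has the stated form and $\E G^*(y)=TF(y)$.

By Assumption~\ref{as:mono}, $S^-$ stays below $S^*$. It also stays below the spliced run until that run ends, because junctions only move upward. Hence $G\le G^-$ and $G^*\le G^-$, which gives
\begin{equation}\label{eq:split}
\E|G(y)-G^*(y)|\le2\,\E[G^-(y)-G^*(y)]+[TF(y)-\E G(y)].
\end{equation}

Since $S^-_0$ is one of $R+1$ states, each with law $\nu$ or $\pi$, Assumption~\ref{as:relax} gives $\Prb(X^-_t\le y)-F(y)\le(R+1)e^{1-t/\tau}$. The counted outputs have $t>L\Gamma_k$, where $\Gamma_k$ is the number of blocks in the first $k$ groups. This is a sum of $k$ independent geometric variables with mean $n$, independent of the number of counted outputs. As $nL\ge\tau$,
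\[
\E e^{-L\Gamma_k/\tau}=[1+n(e^{L/\tau}-1)]^{-k}\le2^{-k}\le R^{-2}.
\]
Therefore $\E[G^-(y)-G^*(y)]\le eT(R+1)R^{-2}\le4L$.

For the last term of \eqref{eq:split}, let $w(s)=L^{-1}\sum_{i=1}^L\Prb(X_i\le y\mid S_0=s)$. This function is nonincreasing, $\int w\,d\pi=F(y)$, and $\E G(y)=L\,\E\sum_{j\in\mathcal J}w(S_{j0})$. Apply Theorem~\ref{thm:greedy} for $b=k+1,\dots,K$, comparing with the rule of Lemma~\ref{lem:oracle}. We obtain
\[
\E G(y)\ge TF(y)-C\eta^{-2}WK^2nL\log^3R,
\]
and \eqref{eq:couple} follows.
\end{proof}

\begin{theorem}\label{thm:quantile}
Under Assumptions \ref{as:mono}--\ref{as:relax}, for every $L\ge1$ and $0<\varepsilon<\min(\alpha,1-\alpha)$,
\begin{equation}\label{eq:finite}
\Prb\big(\xs\notin[\xi_{\alpha-\varepsilon},\xi_{\alpha+\varepsilon}]\big)\le\frac{128D\tau}{N\varepsilon^2}+\frac{32D\Lambda}{N\varepsilon}.
\end{equation}
Suppose also that Assumption~\ref{as:dens} holds. Fix the model, $\nu$, $D$ and $\tau$, and let $R\to\infty$ with $\eta=1/\log R$ and $L\log^{18}R=o(R)$. Then
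\begin{equation}\label{eq:bahadur}
\xs-\xi_\alpha=\frac{\alpha G^*(\infty)-G^*(\xi_\alpha)}{Tf(\xi_\alpha)}+o_p(N^{-1/2}),
\qquad
N^{1/2}(\xs-\xi_\alpha)\overset{d}{\to}\mathcal N\Big(0,\frac{Dv^2}{f(\xi_\alpha)^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $Z(y)=G(y)-\alpha G(\infty)$ and $Z^*(y)=G^*(y)-\alpha G^*(\infty)$. Then $\xs\le y$ if and only if $Z(y)\ge0$, and $\E|Z(y)-Z^*(y)|\le2\Lambda$. Write
\[
Z^*(y)=[G^*(y)-F(y)G^*(\infty)]+[F(y)-\alpha]G^*(\infty).
\]
The first term is centered given the lengths of the runs, so the two terms are uncorrelated. In a stationary run, Assumption~\ref{as:relax} bounds the absolute covariance between $\I(X_t\le y)$ and any indicator function of $S_0$ by $\frac12e^{1-t/\tau}$. The first term thus has variance at most $(\frac14+e\tau)T\le3\tau T$. Also $\Var\,G^*(\infty)=(n-1)LT\le\tau T$. Hence
\[
\E Z^*(y)=T[F(y)-\alpha],\qquad\Var\,Z^*(y)\le4\tau T.
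\]

The bound \eqref{eq:finite} is trivial if $\Lambda\ge N/(4D)$. Otherwise $T\ge N/(4D)$. By the Chebyshev and Markov inequalities,
\[
\Prb\big(|Z(y)-T[F(y)-\alpha]|\ge T\varepsilon\big)\le\frac{16\tau}{T\varepsilon^2}+\frac{4\Lambda}{T\varepsilon}.
\]
Taking $y=\xi_{\alpha+\varepsilon}$, and then letting $y$ increase to $\xi_{\alpha-\varepsilon}$, proves \eqref{eq:finite}.

In the asymptotic regime, $\Lambda=O(L\log^9R)=o(N^{1/2})$ and $T\sim N/D$. Fix $z$ and put $y=\xi_\alpha+zT^{-1/2}$. The lag-$t$ covariance of $\I(X\le y)-\I(X\le\xi_\alpha)$ is at most $\min(|F(y)-\alpha|,e^{1-t/\tau})$ in absolute value, so $\Var[Z^*(y)-Z^*(\xi_\alpha)]=o(T)$. Consequently,
\[
T^{-1/2}\big[Z(\xi_\alpha+zT^{-1/2})-Z^*(\xi_\alpha)\big]\overset{p}{\to}zf(\xi_\alpha).
\]
The left side is monotone in $z$, so the convergence is uniform on bounded intervals. Since $T^{-1/2}Z^*(\xi_\alpha)$ is tight, locating the sign change of $Z$ gives the representation in \eqref{eq:bahadur}, as in \cite{ghosh}.

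Finally, $Z^*(\xi_\alpha)$ is a sum of $m$ independent copies of a centered variable $Y$, the contribution of one run. If that run has length $T_1$, then $|Y|\le T_1$ and $\E(Y^2\mid T_1)=v^2T_1+O(1)$. Moreover $\E T_1=T/m\to\infty$ and $\E T_1^2\le2(T/m)^2$. Thus $\Var\,Z^*(\xi_\alpha)\sim v^2T$ and
\[
mT^{-3/2}\E|Y|^3=O\big((T/m)T^{-1/2}\big)=O(LN^{-1/2}\log^2R)\to0.
\]
Lyapunov's theorem completes the proof.
\end{proof}

Take $\eta=1/4$ and $L\le\tau$. By \eqref{eq:finite}, the quantile level is correct to within $\varepsilon$ with probability $0.9$ as soon as
\begin{equation}\label{eq:suff}
RL\ge CD\tau\big(\varepsilon^{-2}+W\varepsilon^{-1}\log^5R\big).
\end{equation}
\emph{Apart from the logarithm, the run-length and the number of processors enter only through their product.} The limit in \eqref{eq:bahadur} is that of the sample quantile of one stationary run of length $N/D$, and it holds for fixed $L$. In that regime the ordinary pooled estimator targets a quantile of the time-averaged transient law and is in general inconsistent.

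The gain persists if the splicing is charged to a single processor. For fixed $D$, $W$ and $\varepsilon$, the choice $R=L=\lceil\tau^{1/2}\log^3\tau\rceil$ satisfies \eqref{eq:suff} for large $\tau$. Simulation and splicing then take time $\tau^{1/2+o(1)}$, far less than one relaxation time.

\section{Lower bounds}

In this section an estimator is any function, possibly randomized, of all the states $S_{ji}$, $0\le i\le L$. We say that it \emph{fails} if it lies outside $[\xi_{\alpha-\varepsilon},\xi_{\alpha+\varepsilon}]$. Both examples below have $W=1$.

\begin{theorem}\label{thm:lower}
(a) Let $D\ge2$, $L\le\tau$, $0<\varepsilon\le\min(\alpha,1-\alpha)/4$ and
\[
RL\le\frac{\alpha(1-\alpha)D\tau}{128\,\varepsilon^2}.
\]
There are two chains with a common $\nu$, both satisfying Assumptions \ref{as:mono}--\ref{as:relax}, such that every estimator fails with probability at least $1/4$ for one of them.

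(b) Let $\alpha=1/2$, $\varepsilon=1/10$, and let $\nu$ be uniform on $[0,2)$. For all $R$ and $L$ and every estimator, there is a uniformly ergodic chain satisfying Assumptions \ref{as:over} and \ref{as:relax} with $D=2$ and $\tau=1536L$, for which the estimator fails with probability at least $1/3$.
\end{theorem}

\begin{proof}
\textbf{Example 1: a monotone chain with rare redraws.} Let $\pi_\theta$ have density $\theta$ on $[0,1)$ and $1-\theta$ on $[1,2)$. The state space is $[0,2]\cup\{3,\dots,L+2\}$. From $x\ge3$ the chain moves to $x-1$. From $x\le2$ it is redrawn from $\pi_\theta$ with probability $1/\tau$, and otherwise stays at $x$. This chain is monotone with stationary law $\pi_\theta$. The probability of no redraw by time $t$ is at most $e^{-(t-L)/\tau}\le e^{1-t/\tau}$, so Assumption~\ref{as:relax} holds. Take
\[
\theta_\pm=\alpha\pm2\varepsilon,\qquad\nu=(2/D)\pi_\alpha+(1-2/D)\delta_{L+2}.
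\]
Then $\pi_{\theta_\pm}\le2\pi_\alpha\le D\nu$, and the two target intervals lie on opposite sides of $1$.

A replication started at $L+2$ has no redraw, so the expected total number of redraws is $2N/(D\tau)$. The Kullback--Leibler divergence between the two laws of the data is therefore at most
\[
\frac{2N}{D\tau}\cdot\frac{(4\varepsilon)^2}{\theta_-(1-\theta_-)}\le\frac{64N\varepsilon^2}{D\tau\alpha(1-\alpha)}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$, which proves (a).

\medskip\noindent
\textbf{Example 2: a chain with a hidden clock.} Consider a chain $(b,c)$ on $\{0,1\}\times\{0,\dots,4L\}$. If $c>0$, then $c$ decreases by one. If $c=0$, then with probability $1/(2L)$ a new $b$ is drawn uniformly and $c$ is set to $d_b$; otherwise nothing changes. The two hypotheses are $(d_0,d_1)=(L,4L)$ and $(d_0,d_1)=(4L,L)$. The stationary law has mass $2/9$ at each $(b,0)$ and $1/(9L)$ at each $(b,c)$ with $1\le c\le d_b$. Thus $b=0$ has stationary probability $1/3$ under one hypothesis and $2/3$ under the other.

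Start with mass $1/4$ at each $(b,0)$ and $1/(16L)$ at every other state, so that $D=2$ is valid. At most one redraw occurs in $L$ steps, so the path of $b$ has the same law under both hypotheses. Let $b'$ be the value with $d_{b'}=L$. From any state, the chain is at $(b',0)$ at time $6L$ if its only redraw occurs in steps $4L+1,\dots,5L$ and selects $b'$. This has probability at least $\frac14(1-\frac1{2L})^{6L}\ge2^{-8}$. Doeblin's bound gives uniform ergodicity and Assumption~\ref{as:relax} with $\tau=2^8\cdot6L$.

To hide the clock, divide $[0,1)$ into $M$ equal cells, with $M$ a multiple of $8L$. Give half of the cells color $0$, and divide the rest equally among the colors $1,\dots,4L$. Let $X=b+Y$, where $Y$ is drawn afresh at each step, uniformly from the cells of color $c$. For each coloring, $X$ is a Markov chain with uniform initial law and the same $D$ and $\tau$. The two target intervals again lie on opposite sides of $1$.

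Now choose the coloring uniformly at random. With probability tending to one as $M\to\infty$, the $R(L+1)$ values of $Y$ fall in distinct cells. Given this event and the hidden paths, they form a uniformly random sequence of points in distinct cells. The total variation distance between the two averaged laws of the data therefore tends to zero. For large $M$, some coloring and hypothesis give failure probability at least $1/3$.
\end{proof}

\section{Discussion}

For monotone systems, the trade-off raised in \cite{zwx} has a simple answer. Given overdispersed initial states, the work can be divided among replications of any length, and the warm-up is paid for essentially once. For fixed $\alpha$, $D\ge2$ and $L\le\tau$, Theorem~\ref{thm:lower}(a) matches \eqref{eq:suff} up to a constant when $\varepsilon\le1/(W\log^5R)$, and up to a factor $W\log^5R$ otherwise. For general chains, Theorem~\ref{thm:lower}(b) shows that a run-length of order $\tau$ is unavoidable. Coordinatewise monotonicity on a subset of the plane does not help, since Example 2 can be placed on an antidiagonal.

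The estimator needs upper bounds on $D$ and $\tau$, although the limit in \eqref{eq:bahadur} does not depend on the bound used for $\tau$. The constants and the power of the logarithm in $\Lambda$ have not been optimized, and we make no claim about performance at moderate sample sizes. Because of Theorem~\ref{thm:greedy}, any better admissible rule would improve the bound without changing the estimator. It is open whether the logarithms can be removed entirely, and whether a few rounds of communication can replace Assumption~\ref{as:over}.

\appendix
\section{Some Supporting Lemmas}

The first two lemmas concern the token game defined in the proof of Theorem~\ref{thm:greedy}. The game always ends, because each arrow $j\to\zeta_j$ is followed at most once and the arrows $j\to j^+$ form no cycle. Lemma~\ref{lem:abelian} is the abelian property of Diaconis and Fulton \cite{df}.

\begin{lemma}\label{lem:abelian}
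For fixed values of the $\zeta_j$, the total reward does not depend on the order in which the tokens are moved.
\end{lemma}

\begin{proof}
The number of arrivals at any vertex is a nondecreasing function of the numbers of departures from all the vertices. Suppose that one complete play makes $d(j)$ departures from each $j$. Suppose that a second play exceeds these counts, and that it first does so at $j$. Just before that move it has made $d(j)$ departures from $j$, and no more arrivals at $j$ than the first play. So there is no token at $j$, a contradiction. By symmetry the two plays have the same departure counts, and hence the same arrivals at the terminals.
\end{proof}

\begin{lemma}\label{lem:single}
Under Assumption~\ref{as:mono}, fix the used set $\mathcal U$ and let $V_1(j)$ be the expected reward of a single token started at $j$. Then $V_1(j)\ge V_1(j^+)$ for every replication $j$.
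\end{lemma}

\begin{proof}
We use Wilson's cycle popping \cite{wilson} to write $V_1$ as a mixture of value functions of monotone Markov chains.

Place at each replication $j\notin\mathcal U$ the stack of arrows $(\zeta_j,j^+,j^+,\dots)$, and at each $j\in\mathcal U$ the stack $(j^+,j^+,\dots)$. To \emph{pop} a cycle formed by top arrows is to remove those arrows. Wilson's theorem states that if some sequence of pops ends with no cycle on top, then every maximal sequence does, with the same final stacks. Here popping always ends, since each cycle contains an arrow $j\to\zeta_j$. Follow the token and pop each loop as soon as the token closes it. The token then always follows top arrows. When it stops, its loop-erased path consists of top arrows leading to a terminal, and no later pop can affect them. So the token ends at the terminal to which the final arrows lead from its starting vertex.

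Let $\mathcal A$ consist of $\mathcal U$ and of all $j$ whose arrow $\zeta_j$ is eventually popped. For a fixed set $A\supseteq\mathcal U$ of replications, $\{\mathcal A=A\}=E_A\cap F_A$, where
\begin{itemize}
\item $E_A$ is the event that some sequence of pops of cycles contained in $A$ removes $\zeta_j$ for all $j\in A\setminus\mathcal U$;
\item $F_A$ is the event that the arrows $j\to j^+$ for $j\in A$ and $j\to\zeta_j$ for $j\notin A$ form no cycle.
\end{itemize}
The first event depends only on the $\zeta_j$ with $j\in A$, and the second only on the others. On $F_A$, let $g_A(i)$ be the reward reached from vertex $i$ along the arrows that define $F_A$. By independence,
\begin{equation}\label{eq:mix}
V_1(i)=\sum_A\Prb(E_A)\,h_A(i),\qquad h_A(i)=\E[g_A(i);F_A].
\end{equation}

Clearly $h_A(j)=h_A(j^+)$ for $j\in A$, and at a terminal $h_A$ is $\Prb(F_A)$ times the reward. We claim that
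\begin{equation}\label{eq:harm}
h_A(j)=\sum_i\Prb(\zeta_j=i)\,h_A(i)\quad\text{for each replication }j\notin A.
\end{equation}
Condition on all the arrows defining $F_A$ except the one at $j$. If they contain a cycle, both sides vanish. Otherwise let $\mathcal B$ be the set of vertices, terminals included, whose path reaches a terminal without meeting $j$, and let $g(i)$ be the reward reached from $i\in\mathcal B$. Then $F_A=\{\zeta_j\in\mathcal B\}$. Put $p=\Prb(\zeta_j\in\mathcal B)$ and $\sigma=\E[g(\zeta_j);\zeta_j\in\mathcal B]$. The conditional version of $h_A(i)$ equals $p\,g(i)$ for $i\in\mathcal B$, and equals $\sigma$ for $i\notin\mathcal B$, in particular for $i=j$. The right side of \eqref{eq:harm} becomes $p\sigma+(1-p)\sigma=\sigma$, as claimed.

Call a function $h$ on the vertices \emph{regular} if it equals the reward at each terminal and $h(j)\ge h(j^+)$ for each replication $j$. For such $h$, the function $s\mapsto h(\langle a,s\rangle)$ is nonnegative and nonincreasing, and so is $w$. By Assumption~\ref{as:mono}, $\E h(\zeta_j)$ is then nonnegative and nonincreasing along each column. Define $\mathcal Hh(j)=\E h(\zeta_{j'})$, where $j'$ is the first replication outside $A$ at or after $j$ in its column. Put $\mathcal Hh(j)=0$ if there is none, and $\mathcal Hh=h$ at the terminals. Then $\mathcal H$ preserves regularity.

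The operator $\mathcal H$ is the transition operator of a finite Markov chain. This chain is absorbed at the terminals, because each step leaves the current group with probability at least $1/n$. Hence $\mathcal H$ has a unique fixed point that equals the reward at the terminals. It is the limit of the iterates of the regular function that vanishes on all replications, so it is regular. If $\Prb(F_A)>0$, then \eqref{eq:harm} and the two facts before it identify this fixed point as $h_A/\Prb(F_A)$. Thus $h_A(j)\ge h_A(j^+)$ for every $A$, and \eqref{eq:mix} proves the lemma.
\end{proof}

The last lemma constructs the comparison rule. It discards replications until the remaining ones are stationary, and it makes upward jumps on all scales so that no run stays long in one place.

\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{as:over}, if $m\ge1$, there is an admissible rule such that for every measurable $w$ with values in $[0,1]$,
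\[
\E\sum_{j\text{ used in groups }k+1,\dots,K}w(S_{j0})\ge m(K-k)n\int w\,d\pi-C\eta^{-2}WK^2n\log^3R.
\]
\end{lemma}

\begin{proof}
Put $\lambda=96\eta^{-2}\log^2R$ and $\delta=\lambda D/R_0$. By \eqref{eq:par}, $mn\delta\le(1-\eta)\lambda$ and $n\le mKn\le R$.

\emph{Ranks and bins.} Order the states lexicographically. A \emph{rank} of $s$ is a number drawn uniformly between $\pi\{s':s'<s\}$ and $\pi\{s':s'\le s\}$. If $s\sim\pi$, its rank is uniform on $(0,1)$. A \emph{level} is a random integer $\ell\ge1$ that takes each value with probability $2^{-\ell}$. The cells of level $\ell$ are $I_{\ell,i}=((i-1)2^\ell\delta,\,i2^\ell\delta]$, $i\ge1$.

Mark each replication independently with probability $D^{-1}(d\pi/d\nu)(S_{j0})$. Thus it is marked with probability $1/D$, and given this, $S_{j0}\sim\pi$. Give each marked replication a rank of $S_{j0}$ and an independent level. For $I_{\ell,i}\subset(0,1)$, the \emph{bin} $(a,\ell,i)$ lists, in order of index, the marked replications of group $a$ with level $\ell$ and rank in $I_{\ell,i}$. Every bin has a $\mathrm{Binomial}(R_0,\delta/D)$ size, with mean $\lambda$. There are at most $K/\delta\le R$ bins.

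\emph{The rule.} Process the runs in turn. First replace the starting point of a run by a draw from $\pi$ conditioned on its regime. At each step, draw a fresh rank $u$ of the current state and a fresh level $\ell$, and let $I_{\ell,i}$ contain $u$. Drop the run if $I_{\ell,i}\cup I_{\ell,i+1}$ contains one of the $W$ cumulative regime probabilities, the last of which is $1$. Otherwise \emph{request} the first unused replication of bin $(a,\ell,i+1)$, where $a$ is the current group, and drop the run if there is none. The requested replication has the same regime as the current state and a higher rank, so the rule is admissible.

\emph{The padded process.} Extend each bin to an infinite list by adding fictitious replications with the same law as its members. Given the memberships, all entries are independent, and their laws depend only on their cells. When the rule is applied to the padded lists, the $m$ runs are therefore i.i.d., and the coins of a run are independent of its states and levels. We continue the coins of a dropped run, and the whole of a finished run, with fresh randomness.

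Suppose that the rank $u$ at some step has a sub-probability density at most $c$, the missing mass corresponding to dropped runs. Given the level, the rule spreads the mass of each cell uniformly over the next cell, or discards it. The rank of the chosen replication thus has density at most $c$. Its initial state has law at most $c\pi$, and so does its final state, by stationarity. Hence
\begin{equation}\label{eq:dens}
\text{a bound on the density of the rank is preserved by each step, whatever the level.}
\end{equation}
In the same way, after a step with level $\ell$ the density is at most $(2^\ell\delta)^{-1}$, whatever the past.

The first rank is uniform, so \eqref{eq:dens} applies with $c=1$. Since $\delta\ge1/R$, a padded run is dropped at any given step with probability at most
\[
\beta=\sum_{\ell\ge1}2^{-\ell}\min(1,2W2^\ell\delta)\le CW\delta\log R.
\]
The initial state chosen at step $t$ has law at most $\pi$ and total mass at least $1-t\beta$. Its expected $w$-value is therefore at least $\int w\,d\pi-t\beta$. The number $\Gamma$ of steps that the coins assign to groups $1,\dots,K$ satisfies $\E\Gamma^2\le2K^2n^2$. So in the padded process, the sum in the lemma has expectation at least
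\begin{equation}\label{eq:padded}
m(K-k)n\int w\,d\pi-2m\beta K^2n^2\ \ge\ m(K-k)n\int w\,d\pi-CWK^2n\lambda\log R .
\end{equation}

\emph{No bin is exhausted.} Fix a bin, and let $Q$ be the number of requests made to it by one padded run. If the rank at a step in the bin's group has density at most $c$, that step requests the bin with probability at most $2^{-\ell}\cdot c\,2^\ell\delta=c\delta$. In particular, $\E Q\le n\delta$.

Condition on the history up to one such request, and consider the step that comes $t$ steps later. It is in the same group with probability $(1-1/n)^t$. Let $\ell^*$ be the largest of the $t-1$ levels in between, with $\ell^*=0$ if $t=1$. By \eqref{eq:dens} and the remark after it, given these levels and that the group is unchanged, the step requests the bin with probability at most $2^{-\ell^*}$. A level can be generated as $\lceil-\log_2U\rceil$ with $U$ uniform, and then $2^{-\ell}\le U$. Hence $\E2^{-\ell^*}\le1/t$, and the conditional expected number of later requests is at most
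\[
\sum_{t\ge1}\frac{(1-1/n)^t}{t}=\log n\le\log R .
\]
Summing over increasing $r$-tuples of request times, as in Khas'minskii's lemma \cite{khas}, gives $\E\binom Qr\le n\delta(\log R)^{r-1}$ for $r\ge1$. With $\theta=\eta/(4\log R)$, it follows that
\[
\E(1+\theta)^Q\le1+\frac{n\delta\theta}{1-\eta/4}.
\]
We have $(1-\eta)/(1-\eta/4)\le1-3\eta/4$ and $\log(1+\theta)\ge\theta(1-\eta/8)$. By Markov's inequality, the $m$ independent runs make at least $(1-\eta/4)\lambda$ requests to the bin with probability at most
\[
\exp\big\{\lambda\theta\,[(1-3\eta/4)-(1-\eta/4)(1-\eta/8)]\big\}\le e^{-3\lambda\theta\eta/8}=R^{-9}.
\]
By the Chernoff bound, the bin has at most $(1-\eta/4)\lambda$ real members with probability at most $e^{-\lambda\eta^2/32}\le R^{-3}$. A union bound over the bins shows that the actual and padded processes coincide except on an event of probability at most $2R^{-2}$.

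The padded sum has second moment at most $m^2\E\Gamma^2\le2R^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $2$ to its expectation. Subtracting this from \eqref{eq:padded} proves the lemma.
\end{proof}

\end{document}
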